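\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\ce}{c_{\mathsf{e}}}
\newcommand{\cd}{c_{\mathsf{d}}}
\newcommand{\Cs}{C_{\mathsf{d}}^{\star}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{A Counterexample to the Single-Letter Formula\\
for the Mismatched Distortion-Rate Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Le Treust and Tomala in arXiv:2501.14081 states that the
mismatched distortion-rate function of a finite memoryless source is the
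convexification of Lapidoth's single-letter upper bound. We show that this
statement is false. Consider Lapidoth's parallel source, made of two or more
independent uniform bits, where the decoder counts bit errors and the encoder
counts them with unequal positive weights. The convexified bound is then too
large at every rate strictly between zero and the source entropy, by an explicit
margin that does not depend on the size of the auxiliary alphabet. The proof uses
Pinsker's inequality and one deviation of the encoder. We locate the error in the
claimed converse with a code of length three. We also give short proofs of the
known results that remain valid for all finite alphabets: the formula is an upper
bound, it is exact at rates at least equal to the source entropy, and its
multi-letter version is exact at all rates.
\end{abstract}

\section{Introduction}

Lapidoth \cite{Lapidoth97} asked how well a source can be reproduced when the
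codebook is designed for one cost function, while the encoder picks codewords
according to another. Unlike in Shannon's setting \cite{Shannon59}, the designer
cannot prescribe the encoding rule. The decoder commits to a codebook, the encoder
responds in its own interest, and the least cost that the decoder can secure at a
given rate is the mismatched distortion-rate function. Without a limit on the rate,
this is the problem of linked decisions studied by Jackson and Sonnenschein
\cite{JS07}.

Lapidoth proved a single-letter upper bound by random coding. He showed that it
can improve when applied to blocks of letters, and that it becomes tight as the
blocks grow. He also observed that, for two parallel binary sources, a product of
codebooks outperforms independent codewords. Kanabar and Scarlett \cite{KS24}
developed this observation into general achievability bounds; see \cite{SGSM20}
for a survey of the subject. Le Treust and Tomala gave a converse bound in
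\cite{LT24}, which is tight in several cases. In \cite[Theorem~1]{LT25}, they
claim that the convexification of Lapidoth's bound is always tight. In mismatched
channel coding, a comparable converse for binary inputs was refuted in
\cite{SSMG15}, and the errors in its proof were located in \cite{Scarlett26}.

The aim of this work was a simpler proof of \cite[Theorem~1]{LT25}. \emph{No proof
can be given, because that theorem is false.} Our Theorem~\ref{theo:counter} is a
counterexample. The source and the product code are those of Lapidoth, as presented
in \cite[Sec.~III-D]{KS24}. What we add is a lower bound on the single-letter
expression that is uniform over auxiliary alphabets, randomized decoders and
rates, so that it survives both the infimum and the convexification. The reason
for the gap is that a product code fixes the rate spent on each bit, whereas the
single-letter problem only limits the total rate, which the encoder shifts
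towards the bit it values most.

Theorem~\ref{theo:valid} collects the parts of the claim that we can prove. These
statements are not new in substance, see \cite{Lapidoth97,JS07,LT24}, but we give
short and complete proofs. We do not settle whether some other single-letter
formula holds in general.

\section{System Model}

We use the model of \cite{LT25}. The source is i.i.d.\ with distribution $\PP_U$
on a finite set $\mc{U}$, the output alphabet $\mc{V}$ is finite, and
$\ce,\cd:\mc{U}\times\mc{V}\to\mathbb{R}$ are the costs of the encoder and of the
decoder. Information is measured in bits, $h$ is the binary entropy, and
$\TV(p,q)=\frac12\|p-q\|_1$.

\begin{definition}
A code of length $n$ and rate $\sR\geq0$ consists of a stochastic map $\sigma$
from $U^n$ to a message $M\in\{1,\ldots,2^{\lfloor n\sR\rfloor}\}$, and a
stochastic map $\tau$ from $M$ to $V^n$. Let
\begin{align}
\ce^n(\sigma,\tau)=\E\Big[\frac1n\sum_{t=1}^n\ce(U_t,V_t)\Big],
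\end{align}
and define $\cd^n(\sigma,\tau)$ in the same way. A \emph{best response} to $\tau$
is a minimizer of $\ce^n(\cdot,\tau)$. We write $\varphi(\tau)$ for the largest
value of $\cd^n(\sigma,\tau)$ over the best responses $\sigma$. The mismatched
distortion-rate function is
\begin{align}
\Cs(\sR)=\inf_{n\geq1}\;\inf_{\tau}\;\varphi(\tau).
\end{align}
\end{definition}

A decoder may use fewer than $2^{\lfloor n\sR\rfloor}$ messages, since duplicating
a message does not change $\varphi(\tau)$.

\begin{definition}
Let $\QQ_{WV}$ be a distribution on $\mc{W}\times\mc{V}$, with $\mc{W}$ finite. To
a kernel $\PP_{W|U}$ we associate the joint distribution
$\PP_U\PP_{W|U}\QQ_{V|W}$. The set $\mathbb{D}(\QQ_W,\sR)$ consists of the kernels
for which $W\sim\QQ_W$ and $I(U;W)\leq\sR$. The set $\mathbb{P}(\QQ_{WV},\sR)$
consists of the minimizers of $\E[\ce(U,V)]$ in $\mathbb{D}(\QQ_W,\sR)$. With
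$|\mc{W}|=|\mc{U}|+3$, let
\begin{align}
C(\sR)&=\inf_{\QQ_{WV}}\;\max_{\PP_{W|U}\in\mathbb{P}(\QQ_{WV},\sR)}
\E[\cd(U,V)],\label{eq:C}\\
\Cb(\sR)&=\inf\big\{\alpha C(\sR_1)+(1-\alpha)C(\sR_2)\big\},\label{eq:Cbar}
\end{align}
where the last infimum is over $\alpha\in[0,1]$ and $\sR_1,\sR_2\geq0$ such that
$\alpha\sR_1+(1-\alpha)\sR_2\leq\sR$. We write $C_k$ and $\Cb_k$ for these
functions in the \emph{$k$-letter model}, whose source is $\PP_U^{\otimes k}$,
whose output alphabet is $\mc{V}^k$, and whose costs are averaged over the $k$
letters.
\end{definition}

The claim of \cite[Theorem~1]{LT25} is that $\Cs(\sR)=\Cb(\sR)$ for every model
and every rate.

\begin{theorem}\label{theo:counter}
Let $\ell\geq2$, let $\mc{U}=\mc{V}=\{0,1\}^{\ell}$, and let $\PP_U$ be uniform.
Let $a_1,\ldots,a_\ell$ be positive, with sum $1$, and not all equal. Define
\begin{align}
\ce(u,v)&=\sum_{i=1}^{\ell}a_i\,\mathbf{1}\{u^{(i)}\neq v^{(i)}\},\\
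\cd(u,v)&=\frac1\ell\sum_{i=1}^{\ell}\mathbf{1}\{u^{(i)}\neq v^{(i)}\}.
\end{align}
Then for every $\delta\in(0,\frac12)$ and $\sR=\ell(1-h(\delta))$,
\begin{align}
\Cs(\sR)=\delta<\Cb(\sR).\label{eq:strict}
\end{align}
Moreover, $\Cs(\sR)<\Cb_k(k\sR)$ for every $k\geq1$.
\end{theorem}

\begin{theorem}\label{theo:valid}
For every model with finite alphabets and every $\sR\geq0$:
\begin{enumerate}
\item $\Cs(\sR)\leq\Cb(\sR)\leq C(\sR)$;
\item if $\sR\geq H(U)$, these three quantities are equal;
\item $\Cs(\sR)=\inf_{k}\Cb_k(k\sR)=\inf_k C_k(k\sR)$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{theo:counter}, the infima in the third item need not be attained.
The proofs of both theorems apply unchanged if $\mc{W}$ ranges over all finite
sets in \eqref{eq:C}. They use no result of \cite{LT25}.

\section{Proof of Theorem~\ref{theo:counter}}

\subsection{Separation of the two functions}

We first choose error probabilities $\delta_1,\ldots,\delta_\ell\in[0,1]$ that
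need less rate than $(\delta,\ldots,\delta)$ and that the encoder prefers:
\begin{align}
s&=\sum_{i}h(\delta_i)-\ell h(\delta)>0,\label{eq:s}\\
g&=\delta-\sum_i a_i\delta_i>0.\label{eq:g}
\end{align}
To do so, number the bits so that $a_1>a_2$, and fix $\kappa\in(1,a_1/a_2)$. Take
$\delta_1=\delta-x$, $\delta_2=\delta+\kappa x$, and $\delta_i=\delta$ for $i>2$.
Then $s=(\kappa-1)h'(\delta)x+O(x^2)$ and $g=(a_1-\kappa a_2)x$ are both positive
for small $x>0$. Given any choice satisfying \eqref{eq:s} and \eqref{eq:g}, we
define the positive constants
\begin{align}
\theta&=1-2\delta, &\beta&=\ell\log_2\frac{1-\delta}{\delta},\\
\varepsilon_0&=\min\Big\{\frac{s}{\beta},\frac{g\theta^{\ell}}{4}\Big\},
&\gamma&=\frac{2\varepsilon_0^2}{\beta\ln2}.
\end{align}

\begin{lemma}\label{lemma:product}
We have $\Cs(\sR)=\delta$.
\end{lemma}

\begin{lemma}\label{lemma:gap}
For every finite $\mc{W}$, every $\QQ_{WV}$, every $\sR'\geq0$ and every
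$\PP_{W|U}\in\mathbb{P}(\QQ_{WV},\sR')$,
\begin{align}
\E[\cd(U,V)]\geq\delta+\gamma+\frac{\sR-\sR'}{\beta}.\label{eq:gap}
\end{align}
\end{lemma}

These lemmas are proved in Sec.~\ref{sec:product} and Sec.~\ref{sec:gap}. The
right side of \eqref{eq:gap} is an affine and decreasing function of $\sR'$, which
lies below $C(\sR')$. Averaging as in \eqref{eq:Cbar} therefore gives
\begin{align}
\Cb(\sR)\geq\delta+\gamma>\delta=\Cs(\sR).
\end{align}
The $k$-letter model is again of the form considered in
Theorem~\ref{theo:counter}, with $k\ell$ bits, weights $a_i/k$, and rate
$k\sR=k\ell(1-h(\delta))$. Applying \eqref{eq:strict} to it gives
$\Cb_k(k\sR)>\delta$, which completes the proof of Theorem~\ref{theo:counter}.

For instance, take $\ell=2$, $(a_1,a_2)=(0.9,0.1)$ and $\delta=0.1$, so that
$\sR\approx1.062$. The choice $(\delta_1,\delta_2)=(0,\frac12)$ gives $s>0.062$,
$g=0.05$ and $\varepsilon_0=0.008$. Hence $\Cs(\sR)=0.1$, whereas
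$\Cb(\sR)>0.1+2.9\cdot10^{-5}$. We have not optimized this margin.

\subsection{Proof of Lemma~\ref{lemma:product}}\label{sec:product}

Let $r=1-h(\delta)$. Shannon's theorem for uniform bits \cite{Shannon59},
\cite[Ch.~10]{CT06} has two parts.
\begin{itemize}
\item A scheme that describes $b$ independent uniform bits with at most $2^{br}$
messages has an expected fraction of errors at least $\delta$.
\item For each $\eta>0$, there are $n$ and $\mc{A}\subseteq\{0,1\}^n$ with
$|\mc{A}|\leq2^{\lfloor nr\rfloor}$, such that the expected Hamming distance from
a uniform word to $\mc{A}$ is at most $n(\delta+\eta)$.
\end{itemize}
The first part, with $b=n\ell$, gives $\Cs(\sR)\geq\delta$.

For the reverse inequality we use Lapidoth's product code. A message is a tuple
$(x_1,\ldots,x_\ell)\in\mc{A}^{\ell}$, and $\tau$ outputs $x_i$ on the $i$-th
component. There are at most
$2^{\ell\lfloor nr\rfloor}\leq2^{\lfloor n\sR\rfloor}$ messages. The cost of the
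encoder is $\frac1n\sum_i a_id_i$, where $d_i$ is the Hamming distance from $x_i$
to the $i$-th component of the source sequence. All the $a_i$ are positive, so
every best response minimizes each $d_i$ separately. Hence
$\varphi(\tau)\leq\delta+\eta$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lemma:gap}}\label{sec:gap}

\subsubsection{Distance to Shannon's test channel}
Let $B(u|v)$ be the channel that flips each of the $\ell$ bits independently with
probability $\delta$. It satisfies
\begin{align}
-\log_2B(u|v)=\ell h(\delta)+\beta\big(\cd(u,v)-\delta\big).\label{eq:logB}
\end{align}
The distribution of $(U,W,V)$ is $J=\QQ_{WV}\PP_{U|W}$. We compare it with
$J^{\circ}(u,w,v)=\QQ_{WV}(w,v)B(u|v)$, and we set
\begin{align}
\varepsilon=\TV(J,J^{\circ})
=\E\Big[\TV\big(\PP_{U|W}(\cdot|W),B(\cdot|V)\big)\Big].\label{eq:eps}
\end{align}
Writing $d=\E[\cd(U,V)]$, we have
\begin{align}
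\frac{2\varepsilon^2}{\ln2}&\leq D(J\|J^{\circ})\label{eq:p1}\\
&=-H(U|W)+\ell h(\delta)+\beta(d-\delta)\label{eq:p2}\\
&\leq\sR'-\sR+\beta(d-\delta).\label{eq:p3}
\end{align}
Here \eqref{eq:p1} is Pinsker's inequality \cite[Lemma~11.6.1]{CT06},
\eqref{eq:p2} follows from \eqref{eq:logB}, and \eqref{eq:p3} uses
$H(U|W)=\ell-I(U;W)\geq\ell-\sR'$. To obtain \eqref{eq:gap}, it is thus enough to
prove that $\varepsilon\geq\varepsilon_0$.

Both costs take values in $[0,1]$ and have mean $\delta$ under $J^{\circ}$, so
their means under $J$ are within $\varepsilon$ of $\delta$. Since
\eqref{eq:p3} is nonnegative, it follows that
\begin{align}
\E[\ce(U,V)]\geq\delta-\varepsilon,\qquad
\sR'\geq\sR-\beta\varepsilon.\label{eq:near}
\end{align}

\subsubsection{A uniform estimate of $V$ from $W$}
Draw $V'$ from $\QQ_{V|W}(\cdot|W)$, independently of $V$ given $W$. If $v\neq v'$,
then $\TV(B(\cdot|v),B(\cdot|v'))\geq\theta$, as one sees on a bit where $v$ and
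$v'$ differ. The triangle inequality through $\PP_{U|W}(\cdot|W)$, together with
\eqref{eq:eps}, gives
\begin{align}
\theta\Pr(V\neq V')\leq2\varepsilon.\label{eq:det}
\end{align}

View $B$ as a matrix acting on distributions. The marginals of $U$ under
$J^{\circ}$ and $J$ are $B\QQ_V$ and $\PP_U=B\PP_U$, so that
$\|B(\QQ_V-\PP_U)\|_1\leq2\varepsilon$. The inverse
\begin{align}
B^{-1}=\theta^{-\ell}
\begin{pmatrix}1-\delta&-\delta\\-\delta&1-\delta\end{pmatrix}^{\otimes\ell}
\end{align}
has columns of $\ell_1$-norm $\theta^{-\ell}$. Hence
$\TV(\QQ_V,\PP_U)\leq\varepsilon\theta^{-\ell}$. By maximal coupling, we can
generate from $V'$ and fresh randomness a uniform variable $X\in\{0,1\}^{\ell}$
with $\Pr(X\neq V')\leq\varepsilon\theta^{-\ell}$. Then $V-W-X$ is a Markov chain,
and \eqref{eq:det} yields
\begin{align}
\Pr(X\neq V)\leq3\varepsilon\theta^{-\ell}.\label{eq:X}
\end{align}

\subsubsection{Deviation of the encoder}
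If $\varepsilon>s/\beta$, then $\varepsilon\geq\varepsilon_0$ and we are done.
Assume now that $\beta\varepsilon\leq s$. Let $N\in\{0,1\}^{\ell}$ be independent
of $(V,W,X)$, with independent bits of means $\delta_1,\ldots,\delta_\ell$. Set
\begin{align}
\widetilde{U}=X\oplus N.
\end{align}
Then $\widetilde{U}$ is uniform and $\widetilde{U}-W-V$ is a Markov chain. By data
processing, \eqref{eq:s} and \eqref{eq:near},
\begin{align}
I(\widetilde{U};W)\leq I(\widetilde{U};X)=\ell-H(N)=\sR-s\leq\sR'.
\end{align}
The conditional distribution of $W$ given $\widetilde{U}$ therefore belongs to
$\mathbb{D}(\QQ_W,\sR')$, and its associated joint distribution is that of
$(\widetilde{U},W,V)$. We obtain
\begin{align}
\delta-\varepsilon&\leq\E[\ce(\widetilde{U},V)]\label{eq:d1}\\
&\leq\E[\ce(\widetilde{U},X)]+\Pr(X\neq V)\label{eq:d2}\\
&\leq\delta-g+3\varepsilon\theta^{-\ell}.\label{eq:d3}
\end{align}
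Inequality \eqref{eq:d1} follows from \eqref{eq:near} and the optimality of
$\PP_{W|U}$ for the encoder. Inequality \eqref{eq:d2} holds because $\ce$ takes
values in $[0,1]$. Inequality \eqref{eq:d3} combines \eqref{eq:g} and
\eqref{eq:X}. Thus $g\leq4\varepsilon\theta^{-\ell}$, and again
$\varepsilon\geq\varepsilon_0$. \hfill$\blacksquare$

\subsection{The error in the claimed converse}

The converse of \cite{LT25} sets $W_t=(M,U^{t-1})$ and $\sR_t=I(U_t;W_t)$. It rests
on \cite[Lemma~2]{LT25}, which asserts that for any $\tau$, under a best response
attaining $\varphi(\tau)$, the kernel from $U_t$ to $W_t$ belongs to
$\mathbb{P}(\QQ_{W_tV_t},\sR_t)$. This fails for the repetition code.

Let the source be one uniform bit, let $\ce$ be the Hamming cost, and let $\cd$ be
arbitrary. Take $n=3$, $\sR=\frac13$, $M\in\{0,1\}$ and $V^3=(M,M,M)$. The unique
best response is the majority vote. Given $W_3=(M,U_1,U_2)$, the bit $U_3$ is
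uniform if $U_1=U_2$, and equals $M$ otherwise. Hence $\sR_3=\frac12$ and
$\E[\ce(U_3,V_3)]=\frac14$. Now let $\widetilde{U}=M\oplus N$, where $N$ is an
independent bit of mean $\frac18$. Then $\widetilde{U}$ is uniform, and
\begin{align}
I(\widetilde{U};W_3)=1-h(\tfrac18)<\tfrac12,\quad
\E[\ce(\widetilde{U},V_3)]=\tfrac18.
\end{align}
This deviation is feasible and strictly better for the encoder, contrary to the
assertion.

The incorrect step is \cite[Eq.~(33)]{LT25}. Replacing the conditional
distribution of $U_t$ given $W_t$ by that of a deviation preserves the marginal of
$U_t$, but need not preserve its independence from $U^{t-1}$. In our example, the
source word $000$ gets probability $\frac14\cdot\frac78$ instead of $\frac18$.
The map $\widetilde{\sigma}$ of \cite[Eq.~(32)]{LT25} then satisfies
$\sum_m\widetilde{\sigma}(m|000)=\frac74$, so it is not an encoding function.

\section{Proof of Theorem~\ref{theo:valid}}

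In this section, $T$ is uniform on $\{1,\ldots,n\}$ and independent of the source
and of the code.

\subsection{Upper bound}

The inequality $\Cb\leq C$ is obtained with $\alpha=1$. The inequality
$\Cs\leq\Cb$ follows from the next two lemmas.

\begin{lemma}\label{lemma:cover}
For every $\sR\geq0$, we have $\Cs(\sR)\leq C(\sR)$.
\end{lemma}

\begin{IEEEproof}
Fix $\QQ_{WV}$. If $\sR=0$, every feasible kernel makes $U$ and $V$ independent,
and the decoder gets the same cost by drawing $V^n$ i.i.d.\ from $\QQ_V$. Assume
that $\sR>0$.

We use the covering lemma \cite[Lemma~3.3]{EK11} in the following form. Let $\pi$
be a distribution on $\mc{U}\times\mc{W}$ with first marginal $\PP_U$ and
$I_\pi(U;W)<\sR$, and let $\eta\in(0,1)$. There are $n$ and a list of at most
$2^{\lfloor n\sR\rfloor}$ words of $\mc{W}^n$ such that, with probability at least
$1-\eta$, the joint type of $U^n$ and some word of the list is within $\eta$ of
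$\pi$ in total variation.

Take a kernel in $\mathbb{P}(\QQ_{WV},\sR)$. Let $\pi^{\star}$ be the resulting
distribution of $(U,W)$, and let $e^{\star}$ be the cost of the encoder. Apply the
covering lemma to $\pi=(1-\eta)\pi^{\star}+\eta\,\PP_U\otimes\QQ_W$, whose mutual
information is at most $(1-\eta)\sR$ by convexity. Delete the words whose type is
not within $\eta$ of $\QQ_W$; this does not affect the covering property. The
messages are the remaining words $w^n(m)$, and the decoder $\tau_\eta$ passes
$w^n(m)$ through the memoryless channel $\QQ_{V|W}$.

Choose a best response that attains $\varphi(\tau_\eta)$, and let $\pi_\eta$ be the
distribution of $(U_T,w_T(M))$. The costs of both players are their expected costs
under $\pi_\eta\QQ_{V|W}$. The first marginal of $\pi_\eta$ is $\PP_U$, and the
second is within $\eta$ of $\QQ_W$. Since the source is i.i.d.,
\begin{align}
I(U_T;w_T(M))&\leq\frac1n\sum_{t=1}^nI(U_t;M)\nonumber\\
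&\leq\frac1nI(U^n;M)\leq\sR.
\end{align}
The cost of the encoder is at most $e^{\star}+O(\eta)$, because it could select a
covering word whenever there is one. By compactness, $\pi_\eta$ converges along
some sequence $\eta\to0$. By continuity, the limit defines a kernel in
$\mathbb{D}(\QQ_W,\sR)$ with encoder cost at most $e^{\star}$, that is, a kernel in
$\mathbb{P}(\QQ_{WV},\sR)$. Along this sequence,
\begin{align}
\Cs(\sR)\leq\lim\varphi(\tau_\eta)\leq
\max_{\mathbb{P}(\QQ_{WV},\sR)}\E[\cd(U,V)].
\end{align}
It remains to take the infimum over $\QQ_{WV}$.
\end{IEEEproof}

\begin{lemma}\label{lemma:share}
If $\alpha\in[0,1]$, $\sR_1,\sR_2\geq0$ and
$\alpha\sR_1+(1-\alpha)\sR_2\leq\sR$, then
\begin{align}
\Cs(\sR)\leq\alpha\Cs(\sR_1)+(1-\alpha)\Cs(\sR_2).
\end{align}
\end{lemma}

\begin{IEEEproof}
Run several decoders on consecutive blocks, with one message per block. For each
source sequence, the set of message tuples that are optimal for the encoder is the
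product of the optimal sets of the blocks. The worst tuple for the decoder is then
found block by block. So the value of $\varphi$ for the concatenation is the
average of its values for the blocks, weighted by their lengths.

Assume that $\sR_1\leq\sR_2$, and take decoders $\tau_1,\tau_2$ of these rates.
After repeating each of them, we may assume that they have the same length.
Concatenate $\lceil\alpha j\rceil$ copies of $\tau_1$ and
$j-\lceil\alpha j\rceil$ copies of $\tau_2$. The resulting decoder is admissible at
rate $\sR$, and its value tends to
$\alpha\varphi(\tau_1)+(1-\alpha)\varphi(\tau_2)$ as $j\to\infty$. Taking the
infimum over $\tau_1$ and $\tau_2$ gives the result.
\end{IEEEproof}

\subsection{Converse at large rates}

Let $\sR\geq H(U)$. We follow the revelation principle of mechanism design. Fix a
decoder $\tau$ of length $n$ and a best response $\sigma$. Take $\mc{W}=\mc{U}$,
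completed by three symbols of probability zero, and let $\QQ_{WV}$ be the
distribution of $(U_T,V_T)$ under $(\sigma,\tau)$. The information constraint is
vacuous, so $\mathbb{D}(\QQ_W,\sR)$ consists of all the kernels $K$ that preserve
$\PP_U$.

Given such a $K$, let $\sigma_K$ pass $U^n$ through the memoryless channel $K$ and
apply $\sigma$ to the output $W^n$. The pair $(W^n,V^n)$ then has the distribution
that $(U^n,V^n)$ has under $\sigma$. Given $(W^n,V^n)$, the symbol $U_t$ is
distributed according to the posterior of $\PP_UK$ at $W_t$. Hence
$(U_T,W_T,V_T)\sim\PP_UK\QQ_{V|W}$, and the costs of $(\sigma_K,\tau)$ are the
single-letter costs of $K$.

The identity kernel is feasible and gives back $\sigma$. Therefore, if
$K\in\mathbb{P}(\QQ_{WV},\sR)$, then $\sigma_K$ is also a best response, and the
decoder cost of $K$ is at most $\varphi(\tau)$. This shows that
$C(\sR)\leq\varphi(\tau)$. Thus $C(\sR)\leq\Cs(\sR)$, and the second item follows
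from the first.

\subsection{Multi-letter converse}

A code of length $n$ and rate $k\sR$ for the $k$-letter model is a code of length
$nk$ and rate $\sR$ for the original model. The first item, applied to the
$k$-letter model, gives
\begin{align}
\Cs(\sR)\leq\Cb_k(k\sR)\leq C_k(k\sR).\label{eq:multi}
\end{align}
If $\sR\geq H(U)$, equality holds for $k=1$ by the second item.

Otherwise, fix a decoder $\tau$ of length $k$ and a best response $\sigma$. In the
$k$-letter model, let $\QQ$ be the distribution of $(M,V^k)$, with $M$ as the
auxiliary variable. This is allowed because
$2^{\lfloor k\sR\rfloor}\leq|\mc{U}|^k$. Each kernel in $\mathbb{D}(\QQ_M,k\sR)$
defines an encoding function with the same costs against $\tau$. The kernel
$\sigma$ is one of them, since $I(U^k;M)\leq k\sR$. Every kernel in
$\mathbb{P}(\QQ,k\sR)$ is thus a best response, and so
$C_k(k\sR)\leq\varphi(\tau)$. Taking the infimum over $k$ and $\tau$ gives
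$\inf_kC_k(k\sR)\leq\Cs(\sR)$. Together with \eqref{eq:multi}, this proves the third
item and completes the proof of Theorem~\ref{theo:valid}.

\end{document}
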